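# A conservation law for exact probability matching in approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate confidence distribution computing is justified by a matching condition: a pivot should have the same law under the computed distribution as under repeated sampling. We determine when this condition can hold exactly. The summary statistic is assumed to have the dimension of the parameter and a density obeying a dominated local limit theorem, whose limit need not be normal. The computed distribution is assumed to concentrate, and to differ from a posterior by at most a first-order term. We prove that a uniformly vanishing change makes an asymptotic pivot match exactly, at all levels, on each compact set and for all large sample sizes, if and only if the pivot satisfies a first-order conservation law. If the law fails, the matching error is at least of the order of the estimation error. For one-sided normal pivots the law is the Welch–Peers equation, which thereby becomes a criterion for exact matching. The law also gives sharp limits on the tolerance and on the concentration of a normal data-dependent prior, and it determines the least limiting volume of regions that are exactly both credible and confidence regions. For a uniform endpoint with a bounded, continuous, positive proper prior, such regions must be about 58% longer at the 95% level than regions with either property alone. The results concern existence and impossibility; the exact regions need not be connected.

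*Keywords:* Approximate Bayesian computing; Confidence distribution; Data-dependent prior; Exact inference; Non-regular model; Probability matching prior.

## 1. Introduction

### 1.1. Background to the matching condition

Approximate Bayesian computing draws parameter values from a prior, simulates a summary statistic for each, and keeps the values whose summaries fall near the observed one. Thornton, Li and Xie (2017, 2022) replace the prior by a function $r_n$ that may depend on the data, and judge the output by its frequentist coverage. Suppose the summary $S_n$ has density $f_n(s\mid\theta)$, the acceptance kernel is $K$ and the tolerance is $\varepsilon_n$. After $S_n=s$ is observed, their algorithm samples from

$$
Q_n(d\theta\mid s)\ \propto\ r_n(\theta)\Big\{\int f_n(s+\varepsilon_n v\mid\theta)K(v)\,dv\Big\}d\theta. \tag{1}
$$

Their guarantees follow from a matching condition. We study the case in which the two mappings in that condition are a single function $T$. The condition then asks that $T(\theta,s)$, with $\theta$ drawn from $Q_n(\cdot\mid s)$, have the same law as $T(\theta,S_n)$, with $\theta$ fixed. Every region $\{\theta:T(\theta,s)\in A\}$ then has coverage equal to its computed probability.

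Thornton, Li and Xie obtain approximate matching from a Bernstein–von Mises theorem. They also seek exact inference beyond normal limits, and they verify the hypothesis of their finite-sample theorem for location and scale families. This leaves three questions. When is exact matching possible without group structure? How much can $r_n$ reuse the data before it becomes impossible? What does exactness cost in the size of the regions?

### 1.2. Exact matching and a conservation law

Let $S_n$ estimate $\theta$ at rate $a_n$, and let $Z$ be the limit in distribution of $a_n(S_n-\theta)$. The limiting shape of a family of regions is described by a pivot $\tau(\theta,Z)$. We ask whether an exactly matching $T$ can have this shape.

The answer depends on the covariance between $Z$ and functions of $\tau$, which we call the flux. For a posterior with prior $\pi$, exact matching is possible precisely when $\pi$ times the flux has zero divergence. A positive tolerance or a data-dependent $r_n$ adds a source term to this equation. Theorem 1 proves the equivalence under Conditions 1–3 below. Here exactness means equality at every parameter value and every observed summary in a given compact set, once $n$ is large enough.

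There is therefore only one obstruction. If the matching error can be made $o(a_n^{-1})$, it can be made zero without changing the limiting shape. When the preferred shape violates the law, exactness forces a change that does not vanish with $n$. Theorem 2 computes the resulting cost for posteriors.

### 1.3. Related work

Lindley (1958) showed that, in a regular scalar model, a fiducial distribution is a posterior only when the model can be transformed to a location family. Exact matching of invariant regions under right Haar priors is studied by Severini, Mukerjee and Ghosh (2002).

Outside group models, the theory is mainly asymptotic. Welch and Peers (1963), Peers (1965) and Datta and Ghosh (1995) give the differential equation that removes the leading coverage error of posterior quantiles. Mukerjee and Dey (1993) give a further equation at the next order. Ghosal (1999) treats non-regular models, and Fraser and Reid (2002) treat data-dependent priors.

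The closest work is that of Severini (1993) and Sweeting (1999). They fix the prior and perturb two-sided intervals so that coverage and posterior probability agree to a higher, but finite, order. The idea of perturbing the region is theirs. Müller and Norets (2016) and Duanmu, Roy and Smith (2020) instead choose the prior, and obtain at least nominal finite-sample coverage at a specified level. To our knowledge, no earlier result characterizes the shapes for which exact agreement is possible.

Our necessity proof is a form of the shrinkage argument of Bickel and Ghosh (1990). The main new step is the converse, Lemma 2. Randomization is removed by a theorem of the type proved by Romanovskii and Sudakov (1965) and Gutmann et al. (1991), for which we give an extreme-point proof in the manner of Lindenstrauss (1966). At fixed $n$, the minimization in Theorem 2 is related to the capacity-constrained transport problem of Korman and McCann (2015). Local limit assumptions similar to ours appear in Li and Fearnhead (2018) and Frazier et al. (2018).

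### 1.4. Notation

The parameter space $\mathcal P\subset\mathbb R^p$ is open. The summary takes values in $\mathbb R^p$, its density is jointly Borel, and $a_n\to\infty$. The density of $Z_n=a_n(S_n-\theta)$ is

$$
g_n(\theta,z)=a_n^{-p}f_n(\theta+z/a_n\mid\theta).
$$

Let $\pi$ be positive and continuous on $\mathcal P$; it need not be integrable. We write the computed distribution as

$$
Q_n(d\theta\mid s)\ \propto\ \pi(\theta)\,\tilde g_n\{\theta,a_n(s-\theta)\}\,d\theta,
$$

where $\tilde g_n$ is finite, non-negative and Borel. This includes (1) whenever $r_n$ depends on the data through $s$. The posterior given the summary is the case $\tilde g_n=g_n$.

A bounded function $\psi(\theta,z)$ has two means,

$$
P_n\psi(\theta)=\int\psi(\theta,z)g_n(\theta,z)\,dz,\qquad
Q_n\psi(s)=\int\psi\{\theta,a_n(s-\theta)\}\,Q_n(d\theta\mid s).
$$

We say that $u_n\to u$ *continuously almost everywhere* if, for every $\theta$ and almost every $z$, $u_n(\theta_n,z_n)$ has the finite limit $u(\theta,z)$ whenever $(\theta_n,z_n)\to(\theta,z)$. Divergences are taken in the sense of distributions, and $M$ denotes a compact subset of $\mathcal P$.

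## 2. Establishing when exact matching is possible

### 2.1. The conservation law

A simple case shows where the obstruction comes from. Suppose that $Q_n$ is the posterior for a proper prior, that $\theta$ and $S_n$ are integrable, and that $T$ matches exactly everywhere. Under the joint law, $T$ is then independent of $\theta$ and also independent of $S_n$. Every bounded function of $T$ is consequently uncorrelated with $S_n-\theta$. The conservation law is the local form of this identity.

We use three conditions.

**Condition 1.** The densities $g_n$ converge to some $g$ continuously almost everywhere. For each $M$ there is a function $\bar g$ with $\int(1+\|z\|)\bar g(z)\,dz<\infty$ such that $g_n(\theta,z)\le\bar g(z)$ for $\theta\in M$ and all large $n$.

**Condition 2.** The functions $h_n=a_n(\tilde g_n-g_n)$ converge continuously almost everywhere to some $h$ that vanishes wherever $g$ does. For each $M$ there is an integrable $\bar h$ such that $|h_n(\theta,z)|\le\bar h(z)$ for $\theta\in M$ and all large $n$.

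**Condition 3.** For each $M$ and all large $n$, the distributions $Q_n(\cdot\mid s)$, $s\in M$, are proper. For each $\eta>0$,

$$
\sup_{s\in M}Q_n(\|\theta-s\|>\eta\mid s)=o(a_n^{-1}).
$$

Condition 1 requires neither an Edgeworth expansion nor a rate of convergence. Condition 2 holds with $h=0$ for a posterior.

A *limit pivot* is a continuous map $\tau:\mathcal P\times\mathbb R^p\to[0,1]^k$ such that, for every $\theta$, $\tau(\theta,Z)$ is uniform when $Z$ has density $g(\theta,\cdot)$. For a continuous $\rho$ on $[0,1]^k$ with integral zero, define the *flux* and the *source* by

$$
J_\rho(\theta)=\int z\,\rho\{\tau(\theta,z)\}g(\theta,z)\,dz,\qquad
\sigma_\rho(\theta)=\int\rho\{\tau(\theta,z)\}h(\theta,z)\,dz.
$$

**Definition 1.** A Borel map $T_n:\mathcal P\times\mathbb R^p\to[0,1]^k$ is *exact on $M$* if $T_n(\theta,S_n)$ is uniform under $\theta$ for every $\theta\in M$, and $T_n(\cdot,s)$ is uniform under $Q_n(\cdot\mid s)$ for every $s\in M$. A limit pivot $\tau$ is *attainable* if there are maps $T_n$, exact on each $M$ for all large $n$, such that

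$$
\eta_n=\sup_{\theta,s}\big\|T_n(\theta,s)-\tau\{\theta,a_n(s-\theta)\}\big\|\to0.
$$

These maps are not randomized. For $k=1$, the regions $\{\theta:T_n(\theta,s)\le\gamma\}$ are nested and have level exactly $\gamma$ in both senses on $M$. They lie between the regions given by $\tau$ at levels $\gamma-\eta_n$ and $\gamma+\eta_n$.

For an arbitrary $T_n$, let $\delta_n(T_n,M)$ be the supremum, over $\theta,s\in M$, of the total variation distance between the two laws in Definition 1. This is the error in the matching condition.

**Theorem 1.** *Assume Conditions 1–3, and let $\tau$ be a limit pivot. The following are equivalent.*

*(i) For every continuous $\rho$ with integral zero,*

$$
\operatorname{div}(\pi J_\rho)=\pi\sigma_\rho\quad\text{on }\mathcal P. \tag{2}
$$

*(ii) The pivot $\tau$ is attainable.*

*(iii) There are possibly randomized maps $T_n$ such that $T_n(\theta,S_n)-\tau(\theta,Z_n)\to0$ in probability under every $\theta$, and $\liminf_n a_n\delta_n(T_n,M)=0$ for every $M$.*

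All proofs are in the Appendix. The theorem rests on three lemmas. The first gives necessity.

**Lemma 1.** *Assume Conditions 1–3, and let $O\subset\mathcal P$ be open. Let $\psi_n$ be uniformly bounded Borel functions with weak-star limit $\psi$ in $L^\infty(\mathcal P\times\mathbb R^p)$. If $P_n\psi_n$ and $Q_n\psi_n$ are $o(a_n^{-1})$ uniformly on compact subsets of $O$, then*

$$
\operatorname{div}\Big(\pi\int z\psi g\,dz\Big)=\pi\int\psi h\,dz\quad\text{on }O. \tag{3}
$$

The second shows that, when (3) holds, both means can be set to zero by a small correction placed almost wherever we choose.

**Lemma 2.** *Assume Conditions 1–3, and let $M\subset O\subset\mathcal P$ with $O$ open. Let $\psi$ be bounded and Borel on $\mathcal P\times\mathbb R^p$. Suppose that, on $O$, each $\psi(\cdot,z)$ is continuous, $\int\psi g\,dz=0$, and (3) holds. Let $W\subset O\times\mathbb R^p$ be open, with $\int 1_W(\theta,z)g(\theta,z)\,dz>0$ for every $\theta\in O$.*

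*Then there are Borel functions $t_n$, supported in a fixed compact subset of $W$, such that $\sup|t_n|\to0$ and, for all large $n$,*

$$
P_n(\psi+t_n)=Q_n(\psi+t_n)=0\quad\text{at every point of }M.
$$

The third removes randomization.

**Lemma 3.** *Fix $n$ such that $Q_n(\cdot\mid s)$ is proper for $s\in M$. Let $\phi_1,\dots,\phi_L$ be non-negative Borel functions of $(\theta,s)$ with sum one, and suppose both means of $\phi_l$ equal $w_l$ throughout $M$. There is a Borel partition of $\mathcal P\times\mathbb R^p$ into sets $A_l\subset\{\phi_l>0\}$ whose indicators have the same means throughout $M$. Given a Borel $\omega\ge0$, one may also require $\iint_{A_1}\omega\le\iint\phi_1\omega$.*

Under uniform assumptions, the restriction to compact sets disappears.

**Proposition 1.** *Let $\mathcal P=\mathbb R^p$, let $\tilde g_n=g_n$, and let $\log\pi$ be Lipschitz. Suppose that $g$ and the limit pivot $\tau$ are continuous and free of $\theta$, that $\sup_{\theta,z}|g_n-g|\to0$, and that $g_n(\theta,z)\le Ce^{-c\|z\|}$ for constants $C,c>0$. If (2) holds, the maps in Definition 1 can be chosen exact on all of $\mathbb R^p$ for all large $n$.*

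### 2.2. The size of exact regions

Now let $Q_n$ be the posterior and fix $0<\gamma<1$. A jointly Borel region $C_n(s)$ is exact on $M$ if

$$
\operatorname{pr}_\theta\{\theta\in C_n(S_n)\}=\gamma=Q_n\{C_n(s)\mid s\}\qquad(\theta,s\in M).
$$

We measure its size by the weighted volume

$$
L_n(C_n)=a_n^p\int_M\operatorname{vol}\{C_n(s)\}\,\pi(s)\,ds.
$$

**Theorem 2.** *Assume Conditions 1 and 3, with $\tilde g_n=g_n$. Let $M$ be convex with non-empty interior. The infimum of $L_n$ over regions exact on $M$ converges to the finite value*

$$
L^*=\min_\phi\int_M\pi(\theta)\int\phi(\theta,z)\,dz\,d\theta,
$$

*where the minimum is over Borel functions $0\le\phi\le1$ satisfying*

$$
\int\phi g\,dz=\gamma\ \text{ almost everywhere on }M,\qquad
\operatorname{div}\Big\{\pi\int z(\phi-\gamma)g\,dz\Big\}=0\ \text{ on }\operatorname{int}M. \tag{4}
$$

Without the second constraint, the minimizers are the highest-density regions of $g(\theta,\cdot)$, possibly randomized at ties. Exactness is thus asymptotically free if and only if some choice of these regions obeys the conservation law.

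## 3. Exact matching for asymptotically normal summaries

In this section $g(\theta,\cdot)$ is the $N\{0,\Sigma(\theta)\}$ density, with $\Sigma$ continuous and positive definite. Write $\Phi$ for the standard normal distribution function and $F_p$ for that of $\chi^2_p$. The *Wald pivot* is $F_p\{z^{\mathsf T}\Sigma(\theta)^{-1}z\}$.

### 3.1. An exact Welch–Peers theorem

**Corollary 1.** *Assume Conditions 1 and 3, with $\tilde g_n=g_n$.*

*Part 1. The Wald pivot is attainable.*

*Part 2. Let $\mu(\theta)$ be a continuously differentiable scalar function with non-vanishing gradient, and put $v=(\nabla\mu^{\mathsf T}\Sigma\nabla\mu)^{1/2}$. The one-sided pivot $\Phi(-\nabla\mu^{\mathsf T}z/v)$ is attainable if and only if*

$$
\operatorname{div}(\pi\Sigma\nabla\mu/v)=0. \tag{5}
$$

*When $\mathcal P$ is an interval, this means $\pi\propto\Sigma^{-1/2}$.*

When $\Sigma^{-1}$ is the Fisher information, (5) is the classical equation for matching posterior quantiles. The further equations that arise at higher orders come from insisting on posterior quantiles. They impose no constraint once a vanishing change of the region for $\theta$ is allowed.

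There is no conflict with Lindley's theorem. An exact scalar $T_n$ that increased with $\theta$ would be the posterior distribution function. Our $T_n$ need not be monotone, so its regions may differ from half-lines within a thin boundary layer.

### 3.2. Vector pivots in two dimensions

The finite-sample theorem of Thornton, Li and Xie uses a pivot with the dimension of the summary. The natural limits of such pivots are $E(\theta)^{-1}z$, where $EE^{\mathsf T}=\Sigma$, with $\Phi$ applied to each coordinate. We call these *linear pivots*. Let $\Delta_\Sigma$ and $\kappa_\Sigma$ be the Laplace–Beltrami operator and the Gaussian curvature of the metric $\Sigma^{-1}$.

**Corollary 2.** *In the setting of Corollary 1, let $p=2$, let $\mathcal P$ be simply connected, and let $\pi$ and $\Sigma$ be smooth. Some linear pivot with smooth $E$ is attainable if and only if*

$$
\Delta_\Sigma\log\big\{\pi(\det\Sigma)^{1/2}\big\}=\kappa_\Sigma. \tag{6}
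$$

In a location–scale model the right Haar prior solves (6). The equation extends that prior to two-parameter models without symmetry. The Jeffreys prior $(\det\Sigma)^{-1/2}$ is a solution only when the curvature vanishes.

### 3.3. Limits on the choice of $r_n$ and $\varepsilon_n$

To quantify the reuse of data, take

$$
r_n(\theta)=\pi(\theta)\exp(-b_n^2\|\theta-s\|^2/2) \tag{7}
$$

in (1). The first-order theory of Thornton, Li and Xie allows $b_n=o(a_n)$ and $\varepsilon_n=o(a_n^{-1})$. Exact matching has different thresholds.

**Corollary 3.** *Let $Q_n$ be given by (1) and (7), with $b_n=o(a_n)$ and $\varepsilon_n=o(a_n^{-1})$, and assume Condition 3. Let $K$ be a compactly supported density with mean zero and identity covariance. Suppose that $g_n$ is twice continuously differentiable in $z$, and that $g_n$ and its Hessian converge continuously almost everywhere to $g$ and its Hessian. Suppose both are bounded by $C_M(1+\|z\|)^{-p-3}$ for $\theta$ in each $M$. Put*

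$$
A_n=a_n^3\varepsilon_n^2,\qquad B_n=b_n^2/a_n.
$$

*Part 1. If $A_n\to A<\infty$ and $B_n\to B<\infty$, the Wald pivot is attainable if and only if*

$$
A\operatorname{tr}\{\Sigma(\theta)^{-1}\}=B\operatorname{tr}\Sigma(\theta)\quad\text{for all }\theta. \tag{8}
$$

*Part 2. If either of $A_n$ and $B_n$ tends to zero, the Wald pivot is attainable if and only if the other also tends to zero.*

With $a_n=n^{1/2}$, the thresholds are $b_n=o(n^{1/4})$ and $\varepsilon_n=o(n^{-3/4})$. At the thresholds, reuse of the data narrows the computed distribution and the tolerance widens it. Equation (8) states when the two effects cancel.

## 4. Examples

### 4.1. Inverse Gaussian data

Let $S_n$ be the mean of $n$ inverse Gaussian observations with mean $\theta>0$ and shape one. With $a_n=n^{1/2}$ and $s=\theta+z/a_n$,

$$
g_n(\theta,z)=c_0\,s^{-3/2}\exp\{-z^2/(2\theta^2s)\}\,1_{s>0},
$$

where $c_0$ is the standard normal normalizing constant. The limit is $N(0,\theta^3)$. Treating $s\ge\theta/2$ and $s<\theta/2$ separately gives $g_n\le Ce^{-c|z|}$ for $\theta\in M$, so Condition 1 holds.

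For $s\in M$ and $|\theta-s|>\eta$, the exponent is at most $-cn(1+\theta^{-2})$. Condition 3 therefore holds for every positive continuous proper prior, and also for $\pi(\theta)=\theta^{-3/2}$.

By Corollary 1, the Wald pivot is attainable for all these priors. The one-sided pivot is attainable for $\theta^{-3/2}$ and for none of the proper priors.

### 4.2. The endpoint of a uniform distribution

Let the observations be uniform on $(0,e^\theta)$, and let $S_n$ be the logarithm of their maximum. With $a_n=n$, the variable $X=-Z_n$ is standard exponential. Let $\pi$ be any bounded, continuous, positive proper prior on $\mathbb R$. Conditions 1 and 3 hold. The usual confidence interval has length $-\log(1-\gamma)/n$, as does the shortest credible interval to first order.

Suppose that $C_n$ is exact on each compact set for all large $n$. Let $\phi$ be a subsequential weak-star limit of $1\{\theta\in C_n(\theta-x/n)\}$, and put

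$$
J(\theta)=\int_0^\infty x\{\phi(\theta,x)-\gamma\}e^{-x}\,dx.
$$

By Lemma 1, $\pi J$ is constant almost everywhere. Since $|J|\le1$ and $\pi$ is integrable, the constant is zero. Hence $\int_0^\infty\phi\,xe^{-x}dx=\gamma$ for almost every $\theta$.

By the Neyman–Pearson lemma, $\int\phi\,dx$ is at least the length of the superlevel set $[x_1,x_2]$ of $xe^{-x}$ that satisfies this constraint. Its endpoints solve

$$
x_1e^{-x_1}=x_2e^{-x_2},\qquad e^{-x_1}-e^{-x_2}=\gamma.
$$

As in the lower bound of Theorem 2, $\liminf L_n(C_n)\ge(x_2-x_1)\int_M\pi$ for every compact interval $M$.

The bound is attained at all levels at once. Take $\tau(z)=\operatorname{pr}(Xe^{-X}\ge xe^{-x})$, with $x=\max(-z,0)$. Its sublevel sets are the intervals above, and $\int_{x_1}^{x_2}(x-1)e^{-x}dx=0$ for each of them. Every flux therefore vanishes, and Theorem 1 applies.

For $\gamma=0.95$, we have $x_1\approx0.042$ and $x_2\approx4.765$. The least length is about $4.72/n$, compared with $3.00/n$ when only one of the two properties is required. This increase of about 58% is the same for all the priors considered, however diffuse. It is absent for the improper flat prior.

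## 5. Discussion

Under Conditions 1–3, exact matching on compact sets does not require a group structure. It requires equation (2), which involves only the prior, the limit law of the summary and the first-order distortion introduced by the algorithm. The same equation governs regular and non-regular models.

The results have several limits. The summary must have a density and the dimension of the parameter, and $r_n$ may depend on the data only through it. In particular, (7) is an idealization of the minibatch scheme of Thornton, Li and Xie, which we have not analysed. We give no explicit sample size beyond which exactness holds.

The exact regions are regions for the whole parameter, and they may be irregular within their boundary layers. Corollary 1 therefore does not supply exactly similar tests in the presence of nuisance parameters. Finally, the construction uses $f_n$, so it shows what a likelihood-free method can aim for without being such a method. Computing the correction from simulations is an open problem, as is finding the analogue of (6) for $p\ge3$.

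## Appendix

### Additional notation

Write $a=a_n$, and extend functions of $\theta$ by zero outside $\mathcal P$. For a function $e(\theta,z)$, put

$$
\mathcal Re(\theta)=\int e(\theta,z)\,dz,\qquad \mathcal Ce(s)=\int e(s-z/a,z)\,dz.
$$

Then $P_n\psi=\mathcal R(\psi g_n)$ and $Q_n\psi=\mathcal C(\pi\psi\tilde g_n)/N_n$, where $N_n=\mathcal C(\pi\tilde g_n)$.

We repeatedly use the following elementary fact. If $u_n(x_n)\to u(x)$ whenever $x_n\to x$ in a compact set, then $u$ is continuous there and $u_n\to u$ uniformly. Together with dominated convergence, it shows that $\theta\mapsto g(\theta,\cdot)$ is continuous in $L^1\{(1+\|z\|)dz\}$.

Let $M\subset\operatorname{int}M'$, with $M'\subset\mathcal P$ compact. The same argument gives $\mathcal C(1_{\theta\in M'}\pi\tilde g_n)\to\pi$ uniformly on $M$. Condition 3 then yields, uniformly on $M$,

$$
N_n\to\pi,\qquad \mathcal C(1_{\theta\notin M'}\pi\tilde g_n)=o(1/a). \tag{A1}
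$$

### Proof of Lemma 1

Let $\xi\in C_c^\infty(O)$, and let $M'$ be a compact neighbourhood of its support. By hypothesis and (A1), both $\int\xi\pi P_n\psi_n\,d\theta$ and $\int\xi N_nQ_n\psi_n\,ds$ are $o(1/a)$. In the second integral substitute $s=\theta+z/a$, and discard $\theta\notin M'$ by (A1). Subtracting the first integral gives

$$
\iint_{M'\times\mathbb R^p}\pi\psi_n\Big[\{\xi(\theta+z/a)-\xi(\theta)\}g_n+\xi(\theta+z/a)(\tilde g_n-g_n)\Big]=o(1/a). \tag{A2}
$$

By dominated convergence, $a$ times the square bracket converges in $L^1(M'\times\mathbb R^p)$ to $(z\cdot\nabla\xi)g+\xi h$. Hence $\iint\pi\psi\{(z\cdot\nabla\xi)g+\xi h\}=0$, which is (3). The argument applies equally along a subsequence. ∎

### Proof of Lemma 2

Choose compact sets with $M\subset\operatorname{int}M_1$, $M_1\subset\operatorname{int}M_2$ and $M_2\subset O$. For each $\theta\in M_2$ there is a point $(\theta,z)\in W$ at which $g>0$ and both $g_n$ and $h_n$ converge continuously. On some neighbourhood of this point, for all large $n$, $\pi g_n$ is bounded away from zero and $\kappa_n=h_n/g_n$ is bounded.

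By compactness there are finitely many open balls $V_i$ covering $M_2$, points $z_i$ and a radius $r>0$ such that these bounds hold on

$$
D=\bigcup_i\overline V_i\times\{z:\|z-z_i\|\le2r\}\subset W.
$$

Choose non-negative $\chi_i\in C_c^\infty(V_i)$ with sum one near $M_2$. Let $\zeta$ be a smooth probability density supported in the ball of radius $r$ about zero.

We take $t_n=e/(\pi g_n)$ on $D$ and $t_n=0$ elsewhere. It suffices to find Borel functions $e$, supported in $D$ and tending uniformly to zero, such that

$$
\mathcal R(\pi\psi g_n+e)=0,\qquad
\mathcal C\{\pi\psi\tilde g_n+e(1+\kappa_n/a)\}=0\quad\text{on }M. \tag{A3}
$$

*Step 1: correcting the sampling mean.* The function $u_n=1_{M_2}\mathcal R(\pi\psi g_n)$ tends uniformly to zero, because $\int\psi g\,dz=0$. Put

$$
e_1(\theta,z)=-u_n(\theta)\sum_i\chi_i(\theta)\zeta(z-z_i),\qquad
m_n=1_{\theta\in M_2}\pi\psi g_n+e_1.
$$

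Then $e_1\to0$ uniformly and $\mathcal Rm_n=0$ everywhere.

*Step 2: writing the remaining error as a divergence.* Define

$$
F_n(s)=\int_0^1\!\int z\,m_n(s-tz/a,z)\,dz\,dt.
$$

Since $\mathcal Rm_n=0$, every test function $\xi$ satisfies

$$
a\int\xi\,\mathcal Cm_n=a\iint m_n(\theta,z)\{\xi(\theta+z/a)-\xi(\theta)\}=\int\nabla\xi\cdot F_n.
$$

Thus $a\,\mathcal Cm_n=-\operatorname{div}F_n$. Dominated convergence along sequences $s_n\to s$ shows that, uniformly on $M_1$,

$$
\mathcal Cm_n\to0,\qquad F_n\to F=\pi\int z\psi g\,dz.
$$

Let $\beta_n=\mathcal C\{\pi\psi\tilde g_n+e_1(1+\kappa_n/a)\}$ be the error left in the second equation of (A3). Then $a\beta_n=a\,\mathcal Cm_n+v_n$, where

$$
v_n=\mathcal C(1_{\theta\in M_2}\pi\psi h_n)+\mathcal C(e_1\kappa_n)+a\,\mathcal C(1_{\theta\notin M_2}\pi\psi\tilde g_n).
$$

By Condition 2 and (A1), $v_n\to v=\pi\int\psi h\,dz$ uniformly on $M_1$.

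For a bounded Borel function $u$ with compact support, let $\mathcal Iu$ be the vector field whose first coordinate is $\int_{-\infty}^{s_1}u(t,s_2,\dots,s_p)\,dt$ and whose other coordinates vanish. Then $\operatorname{div}\mathcal Iu=u$. Hypothesis (3) says that $\operatorname{div}F=v$. Consequently

$$
a\beta_n=\operatorname{div}G_n\ \text{ on }\operatorname{int}M_1,\qquad
G_n=F-F_n+\mathcal I\{1_{M_1}(v_n-v)\},
$$

and both $\beta_n$ and $G_n$ tend uniformly to zero on $M_1$.

*Step 3: removing a divergence locally.* Let $\beta$ and $G$ be bounded and Borel on $M_1$, with $a\beta=\operatorname{div}G$ on its interior. We construct a function $\mathcal E(\beta,G)$, linear in $(\beta,G)$ and supported in $D$ for large $n$, such that

$$
\mathcal R\mathcal E(\beta,G)=0\ \text{ everywhere},\qquad
\mathcal C\mathcal E(\beta,G)=\beta\ \text{ on }M, \tag{A4}
$$

$$
|\mathcal E(\beta,G)(\theta,z)|\le C\sup\big\{|\beta(s)|+\|G(s)\|:s\in M_1,\ \|s-\theta\|\le C/a\big\}. \tag{A5}
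$$

Here and below $C$ is independent of $n$, $\beta$ and $G$, and an empty supremum is zero.

Fix $\chi\in C_c^\infty(\operatorname{int}M_1)$ equal to one near $M$, and set

$$
G^i=\chi\chi_iG,\qquad \beta^i=\chi\chi_i\beta+a^{-1}\nabla(\chi\chi_i)\cdot G.
$$

Then $a\beta^i=\operatorname{div}G^i$ on $\mathbb R^p$, and $\sum_i\beta^i=\beta$ at every point of $M$. Let $\mathcal E(\beta,G)$ be the sum over $i$ of

$$
\beta^i(\theta+z/a)\,\zeta(z-z_i)+\int G^i(\theta+w/a)\cdot\nabla\zeta(w-z_i)\,\zeta(z-w)\,dw. \tag{A6}
$$

Integration by parts shows that $\mathcal R$ maps the first term to

$$
-\int G^i(\theta+w/a)\cdot\nabla\zeta(w-z_i)\,dw.
$$

This cancels the image of the second term, because $\zeta$ integrates to one.

The operator $\mathcal C$ maps the first term to $\beta^i(s)$. With the substitution $y=z-w$, it maps the second term to

$$
\Big\{\int G^i(s-y/a)\zeta(y)\,dy\Big\}\cdot\int\nabla\zeta(w-z_i)\,dw=0.
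$$

This proves (A4). Expression (A6) vanishes unless $\|z-z_i\|\le2r$ and $\theta$ is within $(\|z_i\|+r)/a$ of the support of $\chi\chi_i$. The support claim and (A5) follow.

*Step 4: allowing for $\kappa_n$.* For a bounded Borel function $u$ on $M$, extended by zero, put

$$
e_2(u)=-\mathcal E(\beta_n,G_n)-\mathcal E(u/a,\mathcal Iu).
$$

By (A4), the function $e=e_1+e_2(u)$ satisfies (A3) provided that

$$
u=\mathcal C\{\kappa_ne_2(u)\}\quad\text{on }M. \tag{A7}
$$

Use the complete norm $\|u\|_\Lambda=\sup_{s\in M}\exp(-\Lambda s_1)|u(s)|$. We have $\|\mathcal Iu(s)\|\le\Lambda^{-1}\exp(\Lambda s_1)\|u\|_\Lambda$. By (A5) and the boundedness of $\kappa_n$ and $D$, the linear part of the right side of (A7) has operator norm at most

$$
C\exp(C\Lambda/a)(\Lambda^{-1}+a^{-1}),
$$

with $C$ also independent of $\Lambda$. Fix $\Lambda$ large. The norm is then at most $1/2$ for all large $n$, so (A7) has a solution. The constant term of (A7) tends uniformly to zero by Step 2 and (A5). Hence so do $u$ and $e$. ∎

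### Proof of Lemma 3

Consider the vectors $(\phi'_l)$ of non-negative elements of $L^\infty(d\theta\,ds)$ that sum to one, satisfy $\phi'_l=0$ where $\phi_l=0$, and have the required means for almost every $\theta\in M$ and almost every $s\in M$. They form a non-empty, convex, weak-star compact set.

We may assume $\iint\phi_1\omega<\infty$, replacing $\omega$ by zero otherwise. The functional $\iint\phi'_1\omega$ is affine and lower semicontinuous, so its minimizers form a non-empty compact face. By the Krein–Milman theorem, some minimizer is an extreme point of the whole set.

Suppose its components are not indicators. Then two of them exceed some $\eta>0$ on a bounded Borel set $H$ of positive measure. By continuity of translation in $L^1$, there is a non-zero $v\in\mathbb R^p$ such that

$$
\{(\theta,s):(\theta+iv,s+jv)\in H\text{ for all }i,j\in\{0,1,2\}\}
$$

has positive measure. Take a Borel subset $H'$ of positive measure and diameter less than $\|v\|$. Its nine translates by $(iv,jv)$ are disjoint.

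Write $q(\theta,s)=\pi(\theta)\tilde g_n\{\theta,a(s-\theta)\}$. For $(\theta,s)\in H'$, consider the six equations

$$
\sum_jc_{ij}f_n(s+jv\mid\theta+iv)=0\quad(i=0,1,2),\qquad
\sum_ic_{ij}q(\theta+iv,s+jv)=0\quad(j=0,1,2).
$$

There are nine unknowns, so Gaussian elimination gives a Borel choice of solution with $\max|c_{ij}|=\eta$. Define $c(\theta+iv,s+jv)=c_{ij}(\theta,s)$, and let $c=0$ off the nine translates. Both means of $c$ vanish on $M$. Transferring $c$ or $-c$ between the two components preserves all constraints, which contradicts extremality.

We thus have a Borel partition with $A_l\subset\{\phi_l>0\}$ whose means are correct except for $\theta$ in a Borel null set $N_1\subset M$ and $s$ in a Borel null set $N_2\subset M$.

For $\theta\in N_1$, group the values of $s$ according to the set $\{l:\phi_l(\theta,s)>0\}$. Cut each group by hyperplanes $s_1=\text{constant}$ into pieces whose probabilities equal the integrals of $\phi_lf_n$ over that group, and label the pieces accordingly. The cut points are quantiles, so they are Borel in $\theta$. For $s\in N_2$, do the same on $\theta\notin N_1$, using $Q_n(\cdot\mid s)$ and the coordinate $\theta_1$. Each change is on a null set for the other family of means and for the double integral. All requirements now hold throughout $M$. ∎

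### Proof of Theorem 1

That (ii) implies (iii) is immediate.

*(iii) implies (i).* Fix $M$, a point $\theta^*\in M$ and a function $\rho$. Pass to a subsequence on which $a\delta_n(T_n,M)\to0$. Let $c_n$ be the mean of $\rho\{T_n(\theta^*,S_n)\}$ under $\theta^*$, so that $c_n\to0$. Put

$$
\psi_n(\theta,z)=\rho\{T_n(\theta,\theta+z/a)\}-c_n,
$$

averaged over any randomization. Both means of $\psi_n$ are $o(1/a)$ uniformly on $M$.

For each $\theta$, convergence in probability and Condition 1 give $\int|\psi_n-\rho(\tau)|g\,dz\to0$. Any subsequential weak-star limit of $\psi_n$ therefore equals $\rho(\tau)$ almost everywhere on $\{g>0\}$. Since $h$ vanishes elsewhere, Lemma 1 gives (2) on $\operatorname{int}M$. The set $M$ was arbitrary.

*(i) implies (ii).* Fix $M$ and $\delta>0$. Choose a continuous partition of unity $\rho_1,\dots,\rho_L$ on $[0,1]^k$ whose members have supports of diameter at most $\delta$ and integrals $w_l>0$. Join $l$ and $l'$ if $\rho_l\rho_{l'}$ is not identically zero. This graph is connected, because the cube is. Choose a rooted spanning tree, and choose $\eta>0$ such that $\{\rho_l>\eta,\ \rho_{l'}>\eta\}$ is non-empty for every edge of the tree.

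For each non-root vertex $l$, with parent $l'$, let $\psi^l$ be the sum of $\rho_j(\tau)-w_j$ over the subtree rooted at $l$. Put

$$
W^l=\{(\theta,z):\rho_l(\tau)>\eta,\ \rho_{l'}(\tau)>\eta\}.
$$

This set is open, and its sections have positive probability because $\tau(\theta,Z)$ is uniform. By (i), Lemma 2 applies to $\psi^l$ and $W^l$, with $O=\mathcal P$. Let $t_n^l$ be the resulting correction.

Starting from the functions $\rho_j(\tau)$, add $t_n^l$ to the $l$th and subtract it from the $l'$th, for every non-root $l$. Call the results $\phi_j$. For large $n$ they are non-negative and sum to one, and $\phi_j$ vanishes wherever $\rho_j(\tau)$ does.

The sum over the subtree at $l$ has changed by exactly $t_n^l$. Every subtree sum therefore has the correct two means on $M$. Subtracting the sums for the children of $j$ from the sum for $j$ shows that both means of $\phi_j$ equal $w_j$.

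Apply Lemma 3 to obtain a partition $(A_j)$. Then apply it repeatedly, each time to two copies of $\tfrac12 1_A$ for every current cell $A$. The successive splits give the binary digits of a Borel function $U(\theta,s)$. Under each sampling law and each computed distribution indexed by $M$, the function $U$ is uniform on $[0,1]$ and independent of the label $j$.

Let $\Psi_j$ be a Borel map from $[0,1]$ into the support of $\rho_j$ that carries the uniform law to the density $\rho_j/w_j$. Set $T_n=\Psi_j(U)$ on $A_j$. Under all these laws $T_n$ has density $\sum_j\rho_j=1$, so it is exact on $M$. On $A_j$, both $T_n$ and $\tau$ lie in the support of $\rho_j$, so they differ by at most $\delta$.

A diagonal choice, with $\delta\downarrow0$ and the interiors of the sets $M$ increasing to $\mathcal P$, completes the proof. ∎

### Proof of Proposition 1

The assumptions imply Conditions 1–3, and they make $Q_n(\cdot\mid s)$ proper for every $s$ once $n$ is large. In the preceding proof, $\psi^l$ and the sections of $W^l$ are now free of $\theta$. In Lemma 2 we may therefore take $D=\mathbb R^p\times B$, where $B$ is a single closed ball on which $g$ is positive. Take $M=M_1=M_2=\mathbb R^p$ and all cut-off functions equal to one. Then $v_n=v=\kappa_n=0$ and $G_n=F-F_n$, and (A7) holds with $u=0$.

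For $0\le t\le1$, we have $|\log\{\pi(s-tz/a)/\pi(s)\}|\le C\|z\|/a$. The exponential envelope and the uniform convergence of $g_n$ show that $u_n/\pi$, $\beta_n/\pi$ and $G_n/\pi$ tend to zero uniformly on $\mathbb R^p$. By (A5), so does $e/\pi$, and hence so does $t_n$.

The proof of Lemma 3 also applies with $M=\mathbb R^p$, since its constraints can be tested on bounded sets. The rest of the construction is unchanged. ∎

### Proof of Theorem 2

For a region $C_n$, put $\phi_n(\theta,z)=1\{\theta\in C_n(\theta+z/a)\}$. Then

$$
L_n(C_n)=\iint(1_M\pi)(\theta+z/a)\,\phi_n(\theta,z)\,d\theta\,dz. \tag{A8}
$$

*Lower bound.* Let the $C_n$ be exact on $M$. Take a subsequence along which $L_n(C_n)$ tends to its lower limit and $\phi_n$ has a weak-star limit $\phi$. Condition 1 gives the first constraint in (4), and Lemma 1 gives the second. Restrict (A8) to $\theta\in M$ and $\|z\|\le R$, pass to the limit, and let $R\to\infty$. This yields

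$$
\liminf L_n(C_n)\ge\int_M\pi\int\phi\,dz\,d\theta\ge L^*.
$$

*The minimum is finite and attained.* Let $x(z)=(1,z^{\mathsf T})^{\mathsf T}$, and work on a fixed compact neighbourhood of $M$. Choose $R$ such that $\{\|z\|<R\}$ has probability at least $1/2$ under every $g(\theta,\cdot)$. The matrix

$$
\Gamma(\theta)=\int_{\|z\|<R}xx^{\mathsf T}g\,dz
$$

is continuous and positive definite. For a vector function $y(\theta)$, define $c_y=1_{\|z\|<R}\,x^{\mathsf T}\Gamma^{-1}y$. Then $\int xc_yg\,dz=y$ and $|c_y|\le C_0\|y\|$ for a constant $C_0$.

Put $m=\min(\gamma,1-\gamma)$. Choose $R'\ge R$ such that $y_0=\gamma\int_{\|z\|\ge R'}xg\,dz$ satisfies $C_0\|y_0\|\le m/4$ for all $\theta$ considered. The function $\gamma1_{\|z\|<R'}+c_{y_0}$ lies in $[0,1]$, satisfies (4) with zero flux, and has finite cost. The constraints are weak-star closed and the cost is lower semicontinuous, so the minimum is attained.

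*Upper bound.* Let $\phi$ be a minimizer, and put $F=\pi\int z(\phi-\gamma)g\,dz$. Fix $\theta^*\in\operatorname{int}M$ and a smooth compactly supported density $\zeta$. Define

$$
\mathcal A_\delta u(\theta)=\int u\{\theta^*+(1-\delta)(\theta-\theta^*)+\delta^2v\}\zeta(v)\,dv.
$$

Let $O_\delta$ be the open $\delta^2$-neighbourhood of $M$. For small $\delta$ and $\theta\in O_\delta$, convexity ensures that the integral uses only points of $\operatorname{int}M$ within $O(\delta)$ of $\theta$. Hence $\mathcal A_\delta F$ is smooth and has zero divergence on $O_\delta$.

The map $\theta\mapsto\pi xg$ is uniformly continuous in $L^1(dz)$. The continuous function

$$
y_\delta=\pi^{-1}\begin{pmatrix}0\\ \mathcal A_\delta F\end{pmatrix}-\int x(\mathcal A_\delta\phi-\gamma)g\,dz
$$

therefore tends to zero uniformly on $O_\delta$ as $\delta\to0$. Fix $0<\eta<1$, and take $\delta$ so small that $C_0\|y_\delta\|\le\eta m/4$. Set

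$$
\phi'=(1-\eta)(\mathcal A_\delta\phi+c_{y_\delta})+\eta(\gamma1_{\|z\|<R'}+c_{y_0})
$$

for $\theta\in O_\delta$, and $\phi'=0$ otherwise.

The function $\phi'$ is integrable and lies in $[0,1]$. On $O_\delta$ it is continuous in $\theta$ and satisfies both constraints in (4). On $W=O_\delta\times\{\|z\|<R\}$ it lies in $[\eta m/2,\,1-\eta m/2]$. A change of variables bounds its cost by $\{1+o(1)\}L^*+C\eta$ as $\delta\to0$, with $C$ independent of $\eta$.

Apply Lemma 2 to $\phi'-\gamma$ and $W$. For large $n$, the function $\phi'+t_n$ lies in $[0,1]$ and has both means equal to $\gamma$ on $M$. By dominated convergence, its value in (A8) tends to the cost of $\phi'$. Lemma 3, with $\omega=a^p1_M(s)\pi(s)$, replaces it by an exact region of no greater size. Let $\delta\to0$ and then $\eta\to0$. ∎

### Proof of Corollary 1

The source vanishes. The Wald pivot and $g$ are even in $z$, so every flux vanishes, which proves Part 1.

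For Part 2, the variable $U=\nabla\mu^{\mathsf T}Z/v$ is standard normal and $E(Z\mid U)=U\Sigma\nabla\mu/v$. Thus $J_\rho=c_\rho\Sigma\nabla\mu/v$, where $c_\rho=E[U\rho\{\Phi(-U)\}]$. This constant is free of $\theta$, and it is non-zero for $\rho(u)=u-1/2$. Hence (2) is equivalent to (5). On an interval, (5) says that $\pi\Sigma^{1/2}$ is constant. ∎

### Proof of Corollary 2

For a linear pivot, $J_\rho=E(\theta)c_\rho$, where the constant vectors $c_\rho$ span $\mathbb R^2$. By Theorem 1, the pivot is attainable if and only if $\operatorname{div}(\pi e_i)=0$ for both columns $e_1,e_2$ of $E$.

These columns form an orthonormal frame for the metric $\Sigma^{-1}$. Let $\omega^1,\omega^2$ be the dual coframe, and put $\lambda=\pi(\det\Sigma)^{1/2}$. Then

$$
\pi\,d\theta_1\wedge d\theta_2=\pm\lambda\,\omega^1\wedge\omega^2.
$$

Contracting with $e_i$ and taking the exterior derivative shows that the two divergences vanish exactly when $\lambda\omega^1$ and $\lambda\omega^2$ are closed.

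We therefore need a closed orthonormal coframe for the metric $\lambda^2\Sigma^{-1}$. Such a coframe gives local Euclidean coordinates, so the metric must be flat. Conversely, a flat metric on a simply connected domain has a parallel orthonormal coframe, which is closed. The curvature of this metric is $\lambda^{-2}(\kappa_\Sigma-\Delta_\Sigma\log\lambda)$, and (6) follows. ∎

### Proof of Corollary 3

Condition 1 holds by assumption, and

$$
\tilde g_n(\theta,z)=\exp\{-b_n^2\|z\|^2/(2a^2)\}\int g_n(\theta,z+a\varepsilon_nv)K(v)\,dv.
$$

Taylor's theorem gives $a(\tilde g_n-g_n)=A_nh'_n+B_nh''_n$, where, continuously almost everywhere,

$$
h'_n\to h'=\tfrac12\{\|\Sigma^{-1}z\|^2-\operatorname{tr}(\Sigma^{-1})\}g,\qquad
h''_n\to h''=-\tfrac12\|z\|^2g.
$$

Both sequences are bounded by a multiple of $(1+\|z\|)^{-p-1}$ for $\theta\in M$.

Let $Y=Z^{\mathsf T}\Sigma^{-1}Z$. Given $Y$, the vector $\Sigma^{-1/2}Z$ is uniform on a sphere. For the Wald pivot, with $c_\rho=E[Y\rho\{F_p(Y)\}]/(2p)$, it follows that

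$$
\int\rho(\tau)h'\,dz=c_\rho\operatorname{tr}(\Sigma^{-1}),\qquad
\int\rho(\tau)h''\,dz=-c_\rho\operatorname{tr}\Sigma. \tag{A9}
$$

The constant $c_\rho$ is positive for $\rho(u)=u-1/2$. In Part 1, Condition 2 holds with $h=Ah'+Bh''$. Since $J_\rho=0$, equation (2) reduces to (8).

In Part 2, sufficiency is the case $A=B=0$. For necessity, suppose that $A_n\to0$ and that $B_n\to B\in(0,\infty]$ along a subsequence. If $B$ is finite, Part 1 applied to that subsequence rules out attainability.

If $B=\infty$, suppose that attaining maps $T_n$ exist, and take $\psi_n=T_n(\theta,\theta+z/a)-1/2$. Relations (A1) and (A2) still hold, because $\tilde g_n-g_n\to0$ continuously almost everywhere with an integrable envelope. Multiplying (A2) by $a/B_n$ and passing to the limit gives $\iint\pi\xi(\tau-1/2)h''=0$ for every test function $\xi$. This contradicts (A9).

The case $B_n\to0$ is the same, with $A_n$ and $h'$ in place of $B_n$ and $h''$. ∎
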